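# On finite models of expectations and observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Public observation logic (POL) describes agents who discard a possible world when their observations depart from what that world leads them to expect. Its model checking problem concerns finite models, but, contrary to an earlier claim, POL lacks the finite model property. We prove that it is nevertheless decidable whether a formula has a finite model. The problem is TOWER-complete, already for two agents and two letters, and is elementary when the alternation between agents is bounded. It remains TOWER-complete when all monadic second-order properties of the observation tree are allowed as modalities. With common knowledge it is undecidable.

The upper bound rests on a closure theorem for tree automata: among regular trees, being a superposition of finitely many trees from a recognizable language is effectively a recognizable property. The proof combines positional determinacy with the dual Ramsey theorem.

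## 1 Introduction

An agent that stores its possible worlds explicitly can have only finitely many of them. Two situations show that this limits what can be asked of it.

- A traveller waits at a light that is stuck on red. At every moment she thinks it possible that the light must switch off right then. Each such possibility is refuted a moment later, so she needs infinitely many.
- A farmer keeps candidate programs for a drone that bets on the weather. Every day some candidate should bet on sun and another on rain, and a candidate that loses infinitely often should also win infinitely often. Two candidates suffice for any fixed weather sequence. Yet no finite set of candidates works for all sequences.

Public observation logic [2] equips each world of an epistemic model with a regular expression of expected observations. Chakraborty, Ghosh, Ghosh and Schwarzentruber [1] proved that checking a formula in a given finite model is PSPACE-complete. Their motivation was to build systems that reason about expectations. For that purpose one also needs the converse task: *given a specification, is there a finite model that meets it?* Dually, does a property hold in every model that could be passed to the model checker?

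Ghosh, Ghosh and Schwarzentruber [4, Theorem 7] state that every satisfiable formula has a model with exponentially many worlds, which would settle the question. The first example above refutes that statement. The second shows the difficulty that remains. Worlds are a finite resource, and they must be allocated before the observations are known.

We prove that finite satisfiability is decidable, and obtain the following picture.

| Language | Finite satisfiability |
|---|---|
| POL with bounded alternation of agents | elementary (Theorem 2) |
| POL, at least two agents and two letters | TOWER-complete (Theorem 2) |
| POL with monadic second-order modalities | TOWER-complete (Theorem 4) |
| POL with common knowledge | undecidable (Theorem 6) |

The main contribution is the upper bound. Its central step, Theorem 3, turns a tree automaton for single worlds into a tree automaton for finite sets of worlds. As the output has the same form as the input, the step can be repeated for each level of nested knowledge.

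**Outline.** Section 2 fixes the definitions and the classical tools. Section 3 states the results and the algorithm. Section 4 treats the farming example, Section 5 discusses earlier work, and Section 6 concludes. The main proofs are in the appendix.

## 2 Background and Preliminaries

Let $\mathbf I$ be a finite set of agents, $\mathbf P$ a countable set of propositions and $\Sigma$ a finite non-empty alphabet. We write $[n]=\{1,\dots,n\}$.

### 2.1 Observations and models

An *observation* is a word over $\Sigma$. An *observation expression* is a regular expression $\pi$ over $\Sigma$, with language $\mathcal L(\pi)$.

**Definition 1 (Model [2]).** An *epistemic expectation model* is a tuple $\mathcal M=\langle S,\sim,V,\mathit{Exp}\rangle$. Here $S$ is a non-empty set of worlds, each $\sim_i$ is an equivalence relation on $S$, and $V:S\to2^{\mathbf P}$. Each $\mathit{Exp}(s)$ is an observation expression with non-empty language. The model is *finite* if $S$ is finite.

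Let $T_s$ be the set of prefixes of words in $\mathcal L(\mathit{Exp}(s))$. The update $\mathcal M|_w$ keeps the worlds $s$ with $w\in T_s$ and replaces their expectations by the residuals after $w$.

### 2.2 Public observation logic

Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\hat K_i\varphi\mid\langle\pi\rangle\varphi .$$
The duals of $\hat K_i$ and $\langle\pi\rangle$ are $K_i$ and $[\pi]$. We state the usual semantics through the sets $\|\varphi\|_s=\{w\in T_s:\mathcal M|_w,s\models\varphi\}$.

**Definition 2 (Truth).** We have $\|\top\|_s=T_s$. The set $\|p\|_s$ is $T_s$ if $p\in V(s)$, and is empty otherwise. Further,
$$\begin{aligned}
\|\neg\varphi\|_s&=T_s\setminus\|\varphi\|_s, &
\|\hat K_i\varphi\|_s&=T_s\cap\textstyle\bigcup_{s'\sim_i s}\|\varphi\|_{s'},\\
\|\varphi\wedge\psi\|_s&=\|\varphi\|_s\cap\|\psi\|_s, &
\|\langle\pi\rangle\varphi\|_s&=\{w: wu\in\|\varphi\|_s\text{ for some }u\in\mathcal L(\pi)\}.
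\end{aligned}$$
Finally, $\mathcal M,s\models\varphi$ iff $\varepsilon\in\|\varphi\|_s$.

We also consider an extension $\mathrm{POL}^{\mathrm{MSO}}$. It has a modality for each monadic second-order (MSO) formula $\mu(x,Y_1,\dots,Y_n)$ over the tree $\Sigma^*$ with its successor functions:
$$\|\mu(\varphi_1,\dots,\varphi_n)\|_s=\{w\in T_s:\mu(w,\|\varphi_1\|_s,\dots,\|\varphi_n\|_s)\}.$$
This covers tests, past operators and fairness along infinite observation sequences.

**Definition 3 (Alternation depth).** Assume $0\notin\mathbf I$. For $i\in\mathbf I\cup\{0\}$, let $d_i$ be zero on atoms, and let it take the maximum over the arguments of each non-epistemic operator. Put
$$d_i(\hat K_i\varphi)=d_i(\varphi),\qquad d_i(\hat K_j\varphi)=1+d_j(\varphi)\quad(j\ne i).$$
The *alternation depth* of $\varphi$ is $d_0(\varphi)$.

Single-agent formulas have alternation depth at most 1. An immediate induction gives
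$$d_j(\varphi)\le 1+d_i(\varphi)\quad\text{for all }i,j.\tag{1}$$

**Finite satisfiability.** Given $\Sigma$ and $\varphi$, are there a finite model $\mathcal M$ and a world $s$ with $\mathcal M,s\models\varphi$?

TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Hardness is under elementary reductions [5].

### 2.3 Trees, games and partitions

For a finite set $A$, an *$A$-tree* is a map $t:\Sigma^*\to A$. It is *regular* if a finite Moore machine computes it. A set of trees is *recognizable* if a nondeterministic parity tree automaton accepts it. The parity condition asks that the greatest priority seen infinitely often be even.

A surjection $h:[N]\to[m]$ is *rigid* if $\min h^{-1}(1)<\dots<\min h^{-1}(m)$. Rigid surjections are closed under composition.

We use four classical facts.

**(F1) Automata [6].** The recognizable sets are the MSO-definable ones, and formulas translate into automata in tower time. Each of the following takes elementary time: complementation, projection, intersection of any number of automata, removal of alternation, testing emptiness, and determinization on $\omega$-words.

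**(F2) Rabin's basis theorem [6].** Every non-empty recognizable set contains a regular tree. The singleton of a regular tree is recognizable. Hence, if a recognizable set of pairs contains $(t,t')$ with $t$ regular, it contains some $(t,t'')$ with $t''$ regular.

**(F3) Rabin games [7].** Consider a game on a finite graph in which Adam has a Rabin objective, such as a disjunction of parity conditions. Either Adam has a positional winning strategy or his opponent Eve has a finite-memory winning strategy.

**(F4) Dual Ramsey theorem [8].** For all $k\le m$ and $r$ there is $N\ge m$ with the following property. For every $r$-colouring of the rigid surjections $[N]\to[k]$, there is a rigid $h:[N]\to[m]$ such that all maps $g\circ h$, with $g:[m]\to[k]$ rigid, have the same colour.

## 3 Complexity results

We first separate finite satisfiability from satisfiability.

**Proposition 1.** *The formula $[a^*](\langle a\rangle\top\wedge\hat K_1[a]\bot)$ is satisfiable but has no finite model.*

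*Proof.* Take a world $s$ with expectation $a^*$ and, for each $n\ge0$, a world with expectation $a^n$. Make them all indistinguishable. The formula holds at $s$.

Conversely, suppose it holds at a world $s$ of any model. Then $a^n\in T_s$ for all $n$. So for each $n$ there is a world $s_n$ with $a^n\in T_{s_n}$ and $a^{n+1}\notin T_{s_n}$. These worlds are distinct. ∎

Our main result is the following.

**Theorem 2.** *Finite satisfiability for POL is TOWER-complete. Hardness holds with two agents and two letters. For each fixed bound on the alternation depth, the problem is elementary.*

**Finite sets of worlds.** Knowledge after an observation depends on which formulas hold in the indistinguishable worlds, but not on which world contributes which formula. Accordingly, define the *overlay* of $A$-trees $t_1,\dots,t_N$, where $N\ge1$, to be the $2^A$-tree
$$w\mapsto\{t_1(w),\dots,t_N(w)\}.$$

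**Theorem 3 (Overlay theorem).** *From an automaton for a set $L$ of $A$-trees, one can compute in elementary time an automaton for a set $L^{\sqcup}$ of $2^A$-trees such that:*

*(a) every overlay of finitely many trees of $L$ belongs to $L^\sqcup$;*

*(b) every regular tree in $L^\sqcup$ is the overlay of finitely many regular trees of $L$.*

The proof, in Appendix A, numbers the runs on $t_1,\dots,t_N$. At each node it lists their states in order of first occurrence. A regular tree of such lists comes from finitely many runs as soon as each ultimately periodic branch does. On those branches, the property is captured by an $\omega$-regular condition.

**Finite satisfiability is in TOWER.** Let $\mathrm{Sub}$ consist of $\top$ and the subformulas of $\varphi$. For a $2^{\mathrm{Sub}}$-tree $t$, put $t[\psi]=\{w:\psi\in t(w)\}$. Call $t$ *coherent* if:

- $T=t[\top]$ is non-empty and prefix-closed, and contains every $t[\psi]$;
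- each $t[p]$ is either $T$ or empty;
- the sets $t[\psi]$ obey the semantic clauses of the non-epistemic operators, with $T$ in place of $T_s$.

A set $B\subseteq2^{\mathrm{Sub}}$ is *$i$-closed* if, for every non-empty $b\in B$ and every $\hat K_i\psi\in\mathrm{Sub}$,
$$\hat K_i\psi\in b\iff\psi\in b'\text{ for some }b'\in B.$$

> **Algorithm 1: finsatPOL**
>
> **Input:** $\Sigma$ and a formula $\varphi$ of alternation depth $d$.
> **Output:** True iff $\varphi$ has a finite model.
>
> 1. Compute an automaton for the set $L_0$ of coherent trees.
> 2. For $e=1,\dots,d$, compute an automaton for the following set $L_e$. A tree $t\in L_0$ is in $L_e$ iff for each agent $i$ there is $U\in L_{e-1}^\sqcup$ such that, for all $w$, the set $U(w)$ is $i$-closed and contains $t(w)$.
> 3. Return True iff some $t\in L_d$ has $\varphi\in t(\varepsilon)$.

Appendix B proves correctness and the time bound. Correctness uses nothing about the observation modalities except that coherence is recognizable. This yields the next theorem as well.

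**Theorem 4.** *Finite satisfiability for $\mathrm{POL}^{\mathrm{MSO}}$ is TOWER-complete.*

The overlay theorem also extends Rabin's decidability theorem, when sets are required to be regular.

**Corollary 5.** *Interpret set variables as regular subsets of $\Sigma^*$. Extend MSO by the construct "$Y$ is the union of a finite non-empty family of sets $X$, each satisfying $\mu(X,\bar Z)$", with arbitrary nesting and negation. Under this interpretation, every formula is effectively equivalent to an MSO formula. In particular, the theory is decidable.*

**Lower bounds.** Appendix C proves the hardness part of Theorem 2, using star-free expressions with complement. It also shows that decidability is lost when a formula can inspect worlds at unbounded epistemic distance.

**Theorem 6.** *Finite satisfiability for POL with common knowledge is undecidable with two agents, the alphabet being part of the input.*

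## 4 Application

We adapt the farming setting of [1]. A farmer, the only agent, observes the weather and a drone. The alphabet is $\{\mathsf{sun},\mathsf{rain},\mathsf{water},\mathsf{park}\}$, and $\delta=\mathsf{sun}+\mathsf{rain}$ describes one day.

Each world is a candidate program for the drone. We read $W=\langle\mathsf{water}\rangle\top$ as a bet on sun and $P=\langle\mathsf{park}\rangle\top$ as a bet on rain.

**Example 1 (Synthesis).** The farmer should never be able to predict the drone:
$$\mathit{uncertain}=K[\delta^*]\big(\langle\mathsf{sun}\rangle\top\wedge\langle\mathsf{rain}\rangle\top\wedge\neg(W\wedge P)\wedge\hat KW\wedge\hat KP\big).$$
Two worlds, with expectations $\delta^*\mathsf{water}$ and $\delta^*\mathsf{park}$, meet this specification.

**Example 2 (Verification over all finite models).** Suppose that a program never bets again after losing:
$$\mathit{cautious}=K[\delta^*]\big((W\to[\mathsf{rain}\,\delta^*]\neg(W\vee P))\wedge(P\to[\mathsf{sun}\,\delta^*]\neg(W\vee P))\big).$$
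Both formulas hold in the infinite model with expectations $\delta^*+u\,\mathsf{water}$ and $\delta^*+u\,\mathsf{park}$, for $u\in\mathcal L(\delta^*)$. But in any model of both, each day silences another candidate. So $\mathit{uncertain}\to\neg\mathit{cautious}$ holds in all finite models, although it is not valid.

**Example 3 (Fairness, in $\mathrm{POL}^{\mathrm{MSO}}$).** Weaken *cautious* as follows: on every infinite weather sequence, a candidate that loses infinitely often also wins infinitely often. Along a sequence known in advance, two candidates can take turns being right.

There is still no finite model of this requirement together with *uncertain*. Number the candidates, and let each day's weather refute the lowest-numbered candidate that bets. The lowest-numbered candidate among those that bet infinitely often then loses all but finitely many of its bets.

In this argument the weather only needs to know which kind of bet comes first in the numbering. Lemma 8 shows that such order information always suffices.

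### 4.1 On Implementation

Algorithm 1 uses standard operations on automata. Ramsey numbers occur only in its correctness proof. When a POL formula is accepted, a model can be found by enumerating finite models and applying the model checker of [1]. We have not implemented the procedure.

## 5 Related work

**Public observation logic.** POL was introduced in [2], and its model checking problem was solved in [1]. Satisfiability for star-free fragments was studied in [3]. The 2EXPTIME procedure of [4] searches among models with exponentially many worlds, which is insufficient by Proposition 1. Moreover, the reduction in Appendix C.1 is also correct for infinite models. Thus no elementary bound holds for two agents under either convention.

**Epistemic temporal reasoning.** Halpern and Vardi [11] showed that interacting knowledge and time can give non-elementary complexity, and undecidability once common knowledge is added. Our lower bounds follow that pattern.

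Describing a model by sets of types and runs through them is the *quasimodel* method [12, 13]. It decides several products of dynamic and modal logics over arbitrary frames [13], and monodic linear-time logics over finite domains [12]. Appendix B is an argument of this kind. The new ingredient is control over the finiteness of the set of runs when time branches.

**Population games.** Bertrand et al. [9] decide whether a controller can synchronize every finite population of tokens in an automaton. From their work we take the token game, and the idea of replacing finite realizability by an $\omega$-regular condition that is exact for finite-state behaviour. Hazard, Idir and Kuperberg [10] study related games in which some token must accept.

Nested knowledge requires every token to satisfy a parity condition. It also requires an automaton for the next level, rather than a yes-or-no answer. Theorem 3 supplies this.

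**Ramsey arguments.** Using Ramsey's theorem to make a procedure depend only on order is a classical device; see, for example, [14]. We apply the dual theorem in this way to positional strategies.

## 6 Conclusion

Whether finitely many expectations can meet a POL specification is decidable, and the problem is TOWER-complete. Two quantitative questions remain open. We have not determined the exact complexity at a fixed alternation depth. Also, although the decision takes tower time, our use of the dual Ramsey theorem gives no tower bound on the size of a smallest finite model.

# Appendix

## A Proof of the overlay theorem

Take the transitions of the automaton for $L$ as new states. This gives a finite set $Q$, an initial set $Q_0\subseteq Q$, relations $\to_a$ on $Q$ for $a\in\Sigma$, a priority for each state, and a labelling $\ell:Q\to A$.

A *run* is a $Q$-tree $\rho$ such that $\rho(\varepsilon)\in Q_0$, $\rho(w)\to_a\rho(wa)$ for all $w$ and $a$, and every branch satisfies the parity condition. Then $L=\{\ell\circ\rho:\rho\text{ is a run}\}$.

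### A.1 Lists

Let $\Lambda$ be the set of non-empty repetition-free lists over $Q$. For a tuple $f:[N]\to Q$, let $\operatorname{ord}(f)$ list its values in order of first occurrence. If $h$ is rigid, the map $j\mapsto\min h^{-1}(j)$ is increasing, so
$$\operatorname{ord}(f\circ h)=\operatorname{ord}(f).\tag{2}$$

**Lemma 7.** *If $\operatorname{ord}(f)=\operatorname{ord}(g)$, there are rigid surjections $h,h'$ with $f\circ h=g\circ h'$.*

*Proof.* Write the tuples as words $f=q_1u_1\cdots q_nu_n$ and $g=q_1v_1\cdots q_nv_n$, where the displayed $q_j$ are the first occurrences. Let $z=q_1u_1v_1\cdots q_nu_nv_n$.

Let $h$ send each position of $z$ in a factor $q_ju_j$ to the corresponding position of $f$. Let it send each position in $v_j$ to the first occurrence of the same state in $f$. Since $v_j$ uses only $q_1,\dots,q_j$, the map $h$ is rigid. Also $f\circ h=z$. Define $h'$ symmetrically. ∎

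Consider a word $\xi=(\lambda_0,a_0)(\lambda_1,a_1)\cdots$ over $\Lambda\times\Sigma$.

- A *thread from time $b$* is a sequence $(q_k)_{k\ge b}$ that satisfies the parity condition and has $q_k\to_{a_k}q_{k+1}$ for all $k\ge b$.
- A *realization from time $b$* is a finite tuple of such threads $\theta_1,\dots,\theta_N$ with $\operatorname{ord}(\theta_1(k),\dots,\theta_N(k))=\lambda_k$ for all $k\ge b$.
- The word $\xi$ is *realizable* if all entries of $\lambda_0$ lie in $Q_0$ and $\xi$ has a realization from time 0.

The *branches* of a $\Lambda$-tree $\tau$ are the words $\xi$ with $\lambda_k=\tau(a_0\cdots a_{k-1})$ for all $k$.

### A.2 From branches to trees

**Lemma 8.** *Let $\tau$ be a regular $\Lambda$-tree whose ultimately periodic branches are all realizable. Then there are regular runs $\rho_1,\dots,\rho_N$ such that $\tau(w)=\operatorname{ord}(\rho_1(w),\dots,\rho_N(w))$ for all $w$.*

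*Proof.* Fix a Moore machine for $\tau$, with state set $X$, initial state $x_0$, transitions $x\mapsto x\cdot a$ and output $\lambda:X\to\Lambda$.

**The game.** For $N\ge1$, define a game $G_N$. Eve first chooses $f\in Q^N$ with $\operatorname{ord}(f)=\lambda(x_0)$, and play starts at $(x_0,f)$. At a position $(x,f)$, Adam chooses a letter $a$. Eve then chooses $f'\in Q^N$ with
$$\operatorname{ord}(f')=\lambda(x\cdot a),\qquad f(j)\to_a f'(j)\quad\text{for all }j.$$
Play continues at $(x\cdot a,f')$. Eve loses if she cannot move. She wins an infinite play if all $N$ coordinates satisfy the parity condition.

A finite-memory winning strategy for Eve yields the required regular runs, one for each coordinate. They start in $Q_0$ because some branch is realizable. Adam's objective is a Rabin condition. By (F3), it therefore suffices to find $N$ for which he has no positional winning strategy.

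**Choice of $N$.** Each map $\alpha:X\to\Sigma$ determines an ultimately periodic branch $\xi_\alpha$, by $a_k=\alpha(x_k)$ and $x_{k+1}=x_k\cdot a_k$. There are finitely many such maps, and appending copies of a thread preserves a realization. Hence there is $m\ge|Q|$ such that every $\xi_\alpha$ has a realization from time 0 with exactly $m$ threads.

View $\lambda(x)$ as an injection $[n_x]\to Q$. The tuples with list $\lambda(x)$ are exactly the maps $\lambda(x)\circ r$, where $r$ is a rigid surjection onto $[n_x]$. So a positional strategy $\sigma$ of Adam gives, for each $x$, a colouring of the rigid surjections $[N]\to[n_x]$ by letters.

For some $N$ depending only on $m$, $|\Sigma|$ and the numbers $n_x$, a single rigid $h:[N]\to[m]$ satisfies the conclusion of (F4) for all these colourings. This follows by induction on the number of colourings. Suppose $N'$ works for all but one of them. Apply (F4) to the remaining one, with $N'$ in place of $m$, to obtain $h_1:[N]\to[N']$. Pull the other colourings back along $h_1$ and obtain $h_2:[N']\to[m]$. Then take $h=h_2\circ h_1$.

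**Defeating Adam.** Fix this $N$ and any positional strategy $\sigma$. We obtain a rigid $h:[N]\to[m]$ and a map $\alpha:X\to\Sigma$ such that
$$\sigma(x,g\circ h)=\alpha(x)\quad\text{whenever }g\in Q^m\text{ and }\operatorname{ord}(g)=\lambda(x).\tag{3}$$
Take a realization of $\xi_\alpha$ with $m$ threads, and let $g_k\in Q^m$ be its tuple of states at time $k$.

Let Eve play $g_k\circ h$ at time $k$. By induction on $k$, equation (3) makes Adam follow $\xi_\alpha$, and equation (2) makes Eve's moves legal. Coordinate $j$ follows thread $h(j)$, so it satisfies the parity condition. Thus $\sigma$ is not winning. ∎

### A.3 Realizability of a branch

A *cut* of $\xi$ is a function $\kappa:\mathbb N\to\mathbb N$ with $\kappa(k)\le|\lambda_k|$ for all $k$. It is *incomplete* if $\kappa(k)<|\lambda_k|$ for infinitely many $k$.

A thread $(q_k)_{k\ge b}$ *improves* $\kappa$ if $q_k$ is among the first $\kappa(k)+1$ entries of $\lambda_k$ for all $k\ge b$, and is entry number $\kappa(k)+1$ for infinitely many $k$.

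Let $R$ be the set of words $\xi$ satisfying three conditions.

- **(R1)** All entries of $\lambda_0$ lie in $Q_0$.
- **(R2)** For each $k$, there are tuples $f,f'$ of equal length with $\operatorname{ord}(f)=\lambda_k$, $\operatorname{ord}(f')=\lambda_{k+1}$ and $f(j)\to_{a_k}f'(j)$ for all $j$.
- **(R3)** Every incomplete cut is improved by a thread from some time.

**Lemma 9.** *A deterministic parity automaton for $R$ can be computed in elementary time.*

*Proof.* Condition (R1) concerns one letter. In (R2), deleting later repetitions of a pair $(f(j),f'(j))$ changes neither list. So tuples of length at most $|Q|^2$ suffice, and (R2) is a constraint on adjacent letters that can be computed in elementary time.

For (R3), attach the values of $\kappa$ to the letters. A Büchi automaton checks that an improving thread exists, by guessing its starting time, its states and its greatest recurring priority. Complement this automaton, intersect with "$\kappa$ is an incomplete cut", project away $\kappa$, and complement again. Finally intersect with (R1) and (R2), and determinize. This is a fixed number of elementary operations. ∎

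**Lemma 10.** *Every realizable word belongs to $R$. Every ultimately periodic word in $R$ is realizable.*

*Proof.* Let $\xi$ be realizable, with threads $\theta_1,\dots,\theta_N$. Conditions (R1) and (R2) are immediate.

Let $\kappa$ be an incomplete cut. Some thread lies beyond the first $\kappa(k)$ entries for infinitely many $k$. Let $\theta_j$ be the first such thread. From some time on, $\theta_1,\dots,\theta_{j-1}$ stay within the first $\kappa(k)$ entries. Their states form an initial segment of $\lambda_k$, which $\theta_j(k)$ extends by at most one entry. So a tail of $\theta_j$ improves $\kappa$. This proves (R3).

Conversely, let $\xi\in R$ have period $p$ from time $b$ on.

**The periodic part.** We maintain a finite tuple of threads from time $b$ and a cut $\kappa$ with two properties:

- $\kappa$ has period $p$ from time $b$ on;
- for each $k\ge b$, the list of the threads' states at time $k$ is the prefix of $\lambda_k$ of length $\kappa(k)$.

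Start with no threads and $\kappa=0$. Suppose $\kappa(k)<|\lambda_k|$ for some $k\ge b$. By periodicity $\kappa$ is incomplete, so some thread $(q_k)$ improves it.

Choose times $b\le k_1<k_2$ in the domain of this thread such that:

- $k_1\equiv k_2\equiv b\pmod p$ and $q_{k_1}=q_{k_2}$;
- the greatest priority of the thread on $[k_1,k_2)$ is even;
- $q_k$ is entry number $\kappa(k)+1$ for some $k\in[k_1,k_2)$.

To find them, pick a state that recurs infinitely often at times congruent to $b$. Let $k_1$ be such an occurrence, late enough that only recurring priorities appear from then on. Let $k_2$ be a sufficiently late further occurrence.

Write $k_2-k_1=np$. For $0\le r<n$ and $k\ge b$, put
$$\theta^r(k)=q_{\,k_1+((k-b+rp)\bmod np)}.$$
The subscript is congruent to $k$ modulo $p$, so each $\theta^r$ is a thread from time $b$. Moreover,
$$\{\theta^r(k):0\le r<n\}=\{q_l:k_1\le l<k_2,\ l\equiv k \pmod p\}.$$
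This set depends only on $k$ modulo $p$, and it lies within the first $\kappa(k)+1$ entries of $\lambda_k$.

Append these $n$ threads to the tuple. Increase $\kappa(k)$ by one wherever the displayed set contains entry number $\kappa(k)+1$. Both properties are preserved, and $\kappa$ increases on at least one residue class. After at most $p|Q|$ rounds, we have a realization from time $b$.

**The prefix.** Suppose $\theta_1,\dots,\theta_N$ is a realization from time $k+1$, and let $g$ be its tuple at that time. Take $f,f'$ from (R2) at time $k$. By Lemma 7, there are rigid $h,h'$ with $f'\circ h=g\circ h'$.

Let the new $j$-th thread start at $f(h(j))$ at time $k$ and continue as $\theta_{h'(j)}$. By (2), these threads form a realization from time $k$. Repeating this step reaches time 0, and (R1) completes the proof. ∎

### A.4 Proof of Theorem 3

Let $L^\sqcup$ consist of the trees $U$ for which there is a $\Lambda$-tree $\tau$ with all branches in $R$ and
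$$U(w)=\{\ell(q):q\text{ occurs in }\tau(w)\}\quad\text{for all }w.$$
A tree automaton guesses $\tau$ and runs the automaton of Lemma 9 along every branch. It can be computed in elementary time.

For (a), choose runs $\rho_1,\dots,\rho_N$ on the given trees and put $\tau(w)=\operatorname{ord}(\rho_1(w),\dots,\rho_N(w))$. Every branch of $\tau$ is realizable, and so lies in $R$ by Lemma 10.

For (b), let $U\in L^\sqcup$ be regular. By (F2), it has a regular witness $\tau$. By Lemma 10, the ultimately periodic branches of $\tau$ are realizable. Lemma 8 gives regular runs $\rho_1,\dots,\rho_N$ with lists $\tau$. Then $U$ is the overlay of the regular trees $\ell\circ\rho_j\in L$. ∎

### A.5 Proof of Corollary 5

By (F2) and induction, an MSO formula with regular parameters has the same truth value whether its quantifiers range over all sets or only over regular sets. It therefore suffices to eliminate the new construct when $\mu$ is an MSO formula.

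Let $L$ be the set of characteristic trees of the tuples $(X,\bar Z)$ satisfying $\mu$. Consider the MSO statement that some $U\in L^\sqcup$ satisfies the following at every node $w$:

- all members of $U(w)$ carry the bits of $\bar Z$ at $w$;
- $w\in Y$ iff some member of $U(w)$ has $X$-bit 1.

For regular $Y$ and $\bar Z$, the witness $U$ can be chosen regular by (F2). By Theorem 3, the statement is then equivalent to the construct. ∎

## B Correctness and complexity of finsatPOL

This section applies to both POL and $\mathrm{POL}^{\mathrm{MSO}}$.

**Lemma 11.** *If $\varphi$ has a finite model, Algorithm 1 returns True.*

*Proof.* For each world $s$, define a tree $t_s$ by $t_s[\psi]=\|\psi\|_s$. These trees are coherent.

Suppose they all lie in $L_{e-1}$. Fix $s$ and $i$, and let $U$ be the overlay of the trees $t_{s'}$ with $s'\sim_i s$. The class is finite, so $U\in L_{e-1}^\sqcup$ by Theorem 3(a). Each $U(w)$ contains $t_s(w)$, and is $i$-closed by Definition 2. Hence all the $t_s$ lie in $L_e$.

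By induction they all lie in $L_d$. One of them has $\varphi$ at its root. ∎

**Lemma 12.** *If Algorithm 1 returns True, then $\varphi$ has a finite model.*

*Proof.* **Construction.** Each world $s$ will have a *level* $e(s)$, an *origin* $o(s)\in\mathbf I\cup\{0\}$, and a regular tree $t_s\in L_{e(s)}$. By (F2), we can start with a world $s_0$ of level $d$ and origin 0 such that $\varphi\in t_{s_0}(\varepsilon)$.

For each world $s$ of level $e\ge1$ and each agent $i\ne o(s)$, proceed as follows. Take a witness $U\in L_{e-1}^\sqcup$ for $t_s$ and $i$ in the definition of $L_e$. By (F2), choose it regular. By Theorem 3(b), it is the overlay of finitely many regular trees of $L_{e-1}$.

Create one child of $s$ for each of these trees, with level $e-1$ and origin $i$. Declare $s$ and these children to be a $\sim_i$-class. Since $t_s(w)\in U(w)$ for all $w$, the overlay of the trees of this class is still $U$.

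The process creates finitely many worlds. The declared $\sim_i$-classes are disjoint, because a world of origin $i$ has no children for $i$. Put every remaining world in a singleton $\sim_i$-class.

Let $V(s)=t_s(\varepsilon)\cap\mathbf P$, and let $\mathit{Exp}(s)$ be an expression for the regular language $t_s[\top]$. This language is non-empty and prefix-closed, so $T_s=t_s[\top]$.

**Claim.** If $\psi\in\mathrm{Sub}$ and $d_{o(s)}(\psi)\le e(s)$, then $\|\psi\|_s=t_s[\psi]$.

We use induction on $\psi$. Atoms and non-epistemic operators are handled by coherence.

Let $\psi=\hat K_i\chi$. If $o(s)=i$, then $s$ is a child in a declared $\sim_i$-class. Otherwise $e(s)\ge1+d_i(\chi)$, and $s$ is the parent in such a class. In both cases $d_i(\chi)\le e$, where $e$ is the level of the children in that class.

The parent has level $e+1$. So by (1), the induction hypothesis applies to $\chi$ at every member of the class. Let $U$ be the overlay of their trees. For $w\in T_s$,
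$$w\in\|\hat K_i\chi\|_s\iff\chi\in b\text{ for some }b\in U(w)\iff\hat K_i\chi\in t_s(w).$$
The last step holds because $U(w)$ is $i$-closed and $t_s(w)$ is a non-empty member of it. Both sets in the claim are contained in $T_s$, so the claim follows.

Applied to $s_0$ and $\varphi$, the claim shows that $\varphi$ holds at $s_0$. ∎

**Complexity.** We may assume that $\mathbf I$ consists of the agents occurring in $\varphi$.

For POL, an alternating parity automaton with polynomially many states checks coherence. If $\langle\pi\rangle\psi$ is in a label, it follows an automaton for $\pi$ along one finite path to a witness. If the formula is absent, it checks along all paths that there is no witness. Hence step 1 takes elementary time. For $\mathrm{POL}^{\mathrm{MSO}}$, coherence is MSO-definable, and step 1 takes tower time.

By Theorem 3 and (F1), each round of step 2 costs a fixed elementary function of the sizes of the input and the preceding automaton. So does step 3. There are $d\le|\varphi|$ rounds, which add $O(d)$ exponentials. This proves the upper bounds of Theorems 2 and 4. ∎

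## C Lower bounds

### C.1 Finite satisfiability is TOWER-hard

Let $\Sigma=\{a,b\}$. Consider expressions built from $\emptyset,\varepsilon,a,b$ by union, concatenation and complement. Their equivalence problem is TOWER-complete ([15]; see [5, Section 3.1]). Taking symmetric differences shows that non-emptiness is TOWER-hard.

Fix such an expression $E_0$, with at most $D$ concatenations. We use propositions $p_0,\dots,p_D$. Let $K^e$ be $K_1$ for even $e$ and $K_2$ for odd $e$. Define
$$\begin{aligned}
\mathit{end}&=[a+b]\bot,\\
\mathit{lin}&=[\Sigma^*]\neg(\langle a\rangle\top\wedge\langle b\rangle\top)\wedge\langle\Sigma^*\rangle\mathit{end},\\
\mathit{full}_e&=[\Sigma^*]\Big(\hat K^e(p_{e+1}\wedge\mathit{end})\wedge\bigwedge_{c\in\Sigma}(\hat K^e\langle c\rangle\top\to\langle c\rangle\top)\Big),\\
\gamma_D&=p_D\wedge\mathit{lin},\\
\gamma_e&=p_e\wedge K^e\big((p_e\to\mathit{lin}\wedge\mathit{full}_e)\wedge(p_{e+1}\to\gamma_{e+1})\big)\qquad(e<D).
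\end{aligned}$$
A world $s$ satisfies $\mathit{lin}$ iff $T_s$ is the set of prefixes of a single word, which we call $x_s$.

Suppose $s$ satisfies $\gamma_e$ with $e<D$, and let $B$ be its $K^e$-class. Every $p_e$-world $r\in B$ satisfies $\gamma_e$, $\mathit{lin}$ and $\mathit{full}_e$. By induction on word length, $\mathit{full}_e$ gives $T_{r'}\subseteq T_r$ for all $r'\in B$. Consequently:

1. every $p_e$-world of $B$ satisfies $\gamma_e$ and has word $x_s$;
2. the $p_{e+1}$-worlds of $B$ satisfy $\gamma_{e+1}$, and their words are exactly the prefixes of $x_s$.

Put $\mathsf{tr}_e(\emptyset)=\bot$, $\mathsf{tr}_e(\varepsilon)=\mathit{end}$ and $\mathsf{tr}_e(c)=\langle c\rangle\mathit{end}$ for $c\in\Sigma$. Translate union by $\vee$ and complement by $\neg$. Finally, put
$$\mathsf{tr}_e(EF)=\hat K^e\Big(p_{e+1}\wedge\mathsf{tr}_{e+1}(E)\wedge\langle\Sigma^*\rangle\big(\mathit{end}\wedge\hat K^e(p_e\wedge\mathsf{tr}_e(F))\big)\Big).$$

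**Claim.** Suppose $s$ satisfies $\gamma_e$, $x_s=uv$, and $E$ has at most $D-e$ concatenations. Then $u\in\|\mathsf{tr}_e(E)\|_s$ iff $v\in\mathcal L(E)$.

The proof is by induction on the expression, and only a concatenation $EF$ needs comment. By item 2, the outer modality ranges over worlds with words $uv_1$, for all factorizations $v=v_1v_2$. At such a world, $\mathsf{tr}_{e+1}(E)$ holds after $u$ iff $v_1\in\mathcal L(E)$. The formula $\mathit{end}$ holds there only after $uv_1$. By item 1, the inner knowledge formula then holds iff $v_2\in\mathcal L(F)$. This proves the claim.

So if $\gamma_0\wedge\mathsf{tr}_0(E_0)$ has any model, then $\mathcal L(E_0)\ne\emptyset$.

Conversely, let $x\in\mathcal L(E_0)$. Take as worlds the sequences $(x_0,\dots,x_e)$ with $e\le D$ and $x_0=x$, in which each word is a prefix of its predecessor. Such a world has valuation $\{p_e\}$ and expectation $x_e$. For $e<D$, it forms a $K^e$-class together with its one-step extensions. All other classes are singletons.

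This model is finite. By downward induction on $e$, each world $(x_0,\dots,x_e)$ satisfies $\gamma_e$. By the claim, the world $(x)$ satisfies $\gamma_0\wedge\mathsf{tr}_0(E_0)$.

The reduction takes polynomial time. This completes the proofs of Theorems 2 and 4. ∎

### C.2 Proof of Theorem 6

The formula $C\psi$ says that $\psi$ holds at every world reachable through $\sim_1\cup\sim_2$. We use $C$ only before any observation.

From a Turing machine, the standard encoding of configurations gives an alphabet $\Gamma$, symbols $\beta,\iota,\eta\in\Gamma$ (blank, start and halt), and a local rule $F:\Gamma^3\to\Gamma$. The rule acts on $y\in\Gamma^\omega$ by
$$F(y)_0=y_0,\qquad F(y)_{k+1}=F(y_k,y_{k+1},y_{k+2}).$$
We arrange that $F(\beta,\beta,\beta)=\beta$, that $\eta$ is never erased, and that $\eta$ appears in the orbit of $\beta\iota\beta^\omega$ iff the machine halts.

Let $\Sigma=\Gamma\cup\{a\}$, with $a$ a fresh letter, and write $\bar c$ for $\langle c\rangle\top$. Let $\mathit{row}$ say that, after each $a^k$, the formula $\langle a\rangle\top$ and exactly one $\bar c$ with $c\in\Gamma$ hold. A world satisfying $\mathit{row}$ spells an element of $\Gamma^\omega$.

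Fix a proposition $q$, and put $o_1=q$ and $o_2=\neg q$. Let $\mathit{step}$ be $[a^*]$ applied to the conjunction of all formulas
$$\hat K_i(o_j\wedge\bar c)\to K_i(o_j\to\bar c),$$
$$\hat K_i\big(o_i\wedge\bar c_1\wedge\langle a\rangle\bar c_2\wedge\langle aa\rangle\bar c_3\big)\to K_i\big(\neg o_i\to\langle a\rangle\overline{F(c_1,c_2,c_3)}\big),$$
for $i,j\in\{1,2\}$ and $c,c_1,c_2,c_3\in\Gamma$. Consider the formula
$$\langle a\rangle\bar\iota\wedge[aaa^*]\bar\beta\wedge C(\mathit{row}\wedge\bar\beta\wedge\mathit{step})\wedge\neg C\neg\langle a^*\rangle\bar\eta.$$

In any model of it, the distinguished world spells $\beta\iota\beta^\omega$. Two adjacent reachable worlds either spell the same row, or one spells the $F$-image of the other. Since $\eta$ is never erased, the property "$\eta$ appears in the orbit" is the same for all reachable rows. One of these rows contains $\eta$, so the machine halts.

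Conversely, suppose the machine halts. Arrange its rows, up to the first one containing $\eta$, in a chain $s_0\sim_1s_1\sim_2s_2\sim_1\cdots$. Let $q$ hold exactly at the even positions. Each row is eventually blank, so a regular expression describes the expectation that spells it. This is a finite model of the formula. ∎
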